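# Asymptotically Fastest Uniformly ε-Optimal Learning Automata with Many Actions: A Stochastic Estimator Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic estimator Learning Automata (LA) perturb the estimate of an action selected $Z$ times by an amount of order $1/Z$. Their reputation for speed rests on simulations. In this paper, we determine the best possible worst-case speed of any automaton with many actions, and show that this estimator attains it. Call an automaton with $r$ actions uniformly $\epsilon$-optimal if, in every stationary environment, its final action has expected reward within $\epsilon$ of the best. As $r\to\infty$ and $\epsilon\to0$, at any relative rate, the least worst-case mean number of iterations of such an automaton is
$$(1+o(1))\,\frac{r}{4e\,\epsilon^{2}}.$$
Equivalently, the minimax simple regret of the Bernoulli bandit after $T$ trials is $(1+o(1))\sqrt{r/(4eT)}$ when $r$ and $T/r$ tend to infinity. In the same limit, one scheme based on the Bayesian stochastic estimator attains this value without knowing $T$ or $\epsilon$. Finally, we prove a converse. When all reward probabilities equal $1/2$, every asymptotically fastest automaton must, to first order, abandon its actions according to a $1/Z$ rule. In particular, an initialization phase that spreads a fixed fraction of the iterations evenly over the actions rules out optimality.

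*Keywords:* Learning Automata, $\epsilon$-optimal, stochastic estimator, Bayesian estimator, minimax simple regret

## 1. Introduction

A learning automaton repeatedly selects one of $r$ actions, observes a random response, and eventually settles on a single action. It is $\epsilon$-optimal if its parameters can bring the limiting expected reward arbitrarily close to that of the best action [1]. Many schemes have this property, so they are ranked by the number of iterations needed for a given accuracy.

This number has been reduced in several steps. Thathachar and Sastry introduced estimator algorithms [2], and Agache and Oommen introduced generalized pursuit [3]. Papadimitriou, Sklira and Pomportsis added to each estimate a uniform perturbation of half-width $\gamma/Z$, where $Z$ counts the selections of the action [4]. Jiang, Li, Li, Tang and Chen combined this perturbation with a Bayesian estimate, which removes the need to sample every action in advance [5]. Their GBSE automaton needed fewer iterations than that of [4], at equal accuracy, on five benchmarks. Such experiments, and the convergence analyses of particular schemes [6, 7], leave three questions open. How fast can any automaton be? Can that speed be reached without tuning? Why should the perturbation be of order $1/Z$, when the estimation error is of order $1/\sqrt Z$?

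In the bandit literature, the expected shortfall of the final action is called simple regret. Its minimax value after $T$ trials has order $\sqrt{r/T}$ [8, 9]. The lower bound in [8] has constant $1/20$, and the cumulative regret bound in [10] gives an upper bound with leading constant $\sqrt2$. Sharp constants have been studied for two actions [11, 12] and for a fixed number of actions [13].

For many actions, the closest result is due to Hassidim, Kupfer and Singer [14]. It concerns a different requirement, namely an $\epsilon$-best action with probability $1-\delta$. They reach $r\ln(1/\delta)/(2\epsilon^2)$ samples in a joint limit of $r$ and $\delta$, with a matching bound for elimination algorithms. Deterministic bonuses of order $1/Z$ appear in [15, 16], and Lee and Oh prove that they give cumulative regret of the optimal order [17]. Zhou, Li and Wang study the absorption probabilities of greedy rules with pseudo-counts [18]. To our knowledge, the sharp constant for simple regret with many actions has not been determined.

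In this paper, we answer the three questions for the worst case over stationary environments, in the limit where $r$ and $T/r$ both grow. The contributions are the following.

- The least worst-case loss after $T$ iterations is asymptotic to $\sqrt{r/(4eT)}$. The lower bound covers all automata, including those with a random convergence time of mean at most $T$. It is attained by greedily following the upper end of the stochastic estimator of [5] and then applying a simple final decision (Theorems 1–3).
- Not knowing $T$ or $\epsilon$ costs nothing to first order. A second scheme uses the random estimator of [5] itself, together with a sampling cap and a small reference set. Its only input is $r$, and it attains the same constant (Theorem 4).
- The $1/Z$ rule is necessary. In the environment with all reward probabilities $1/2$, all asymptotically optimal automata allocate their iterations in the same way, with an inverse Gaussian limit law. This excludes bonuses $c/\sqrt Z$ and initialization phases that take a fixed fraction of the time (Theorem 5 and Corollary 1).

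Several tools are borrowed. The lower bound uses a standard change of measure [19, 20]. The straight-line boundary behind the estimator is that of Wald's sequential test [19]. Running minima of indices are used in [18, 21], and a random subset of actions serves as a safeguard in [14].

Section 2 gives the model and the lower bound. Section 3 describes the estimator, and Section 4 presents the two schemes with their proofs. Section 5 compares them with all other schemes, and Section 6 concludes.

## 2. Learning Automata and the Limit on Their Speed

### 2.1. LA and Stochastic Environment

There are $r\ge2$ actions. All responses are independent, and those to action $i$ have a common distribution on $[0,1]$ with mean $d_i$. This is an S-model environment. It is a P-model environment if the responses lie in $\{0,1\}$. We use the following notation.

- $m$ is a fixed best action, $d_*=d_m$, and $\Delta_i=d_*-d_i$.
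- $S_i(n)$ is the sum of the first $n$ responses to action $i$. We regard all responses as drawn in advance.
- $\alpha(t)$ and $\beta(t)$ are the action and the response at iteration $t$.
- $Z_i(t)$ is the number of selections of $i$ in the first $t$ iterations, and $W_i(t)=S_i(Z_i(t))$.

The action probability vector of an automaton may depend on the past in any way. At a stopping time $\tau$, the automaton converges, which means that it gives probability one to an action $J$ forever. Its *loss* is $E\Delta_J$. Its *convergence time* is the supremum of $E\tau$ over P-model environments.

**Definition 1.** An automaton is *uniformly $\epsilon$-optimal* if its loss is at most $\epsilon$ in every P-model environment with $r$ actions. Let $T^*(r,\epsilon)$ be the infimum of the convergence times of these automata. Let $L^*(r,T)$ be the infimum of the worst-case P-model loss over automata with convergence time at most $T$.

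This is the expected-reward form of $\epsilon$-optimality [1], with parameters that may not depend on the unknown environment. If $m$ is the only best action, it implies $\Pr\{J\ne m\}\le\epsilon/\min_{i\ne m}\Delta_i$.

Throughout, we write
$$\gamma=\frac14\sqrt{\frac Tr},\qquad a=\frac14\sqrt{\frac rT},$$
so that
$$a\gamma=\frac1{16},\qquad r\gamma=aT,\qquad \frac{2a}{\sqrt e}=\sqrt{\frac r{4eT}}.\tag{1}$$
Unless stated otherwise, limits are taken as $r\to\infty$ and $T/r\to\infty$, with no relation between the two rates. Constants in $O(\cdot)$ are absolute, and $x^+=\max\{x,0\}$.

### 2.2. Lower Bound for All Automata

Let $D_0$ be the P-model environment with all $d_i=1/2$. For $0<\Delta<1/2$, obtain $D_i$ from $D_0$ by raising $d_i$ to $1/2+\Delta$. Subscripts on $E$ and $\Pr$ refer to these environments.

**Theorem 1.** *Let $\kappa=-\frac12\ln(1-4\Delta^2)$. Every automaton with convergence time at most $T$ satisfies*
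$$\frac1r\sum_{i=1}^rE_i\Delta_J\ \ge\ \Delta\Big(1-\frac1r\Big)\exp\Big(-\frac{\kappa T+\ln r}{r-1}\Big).\tag{2}$$
*Consequently, $L^*(r,T)\ge(1-o(1))\sqrt{r/(4eT)}$ as $r\to\infty$ and $T/r\to\infty$.*

*Proof.* Put $\theta=\ln\frac{1+2\Delta}{1-2\Delta}$. The log-likelihood ratio of $D_i$ to $D_0$ at time $\tau$ is
$$\Lambda_i=\theta\big(W_i(\tau)-Z_i(\tau)/2\big)-\kappa Z_i(\tau).\tag{3}$$
Let $K$ be a uniformly random action, independent of everything else. By a change of measure, the left side of (2) equals $\Delta\,E_0[e^{\Lambda_K};J\ne K]$.

Wald's identity gives $E_0\Lambda_K=-\kappa E_0\tau/r\ge-\kappa T/r$. Since $\Pr_0\{J=K\}=1/r$ and $E_0e^{\Lambda_K}\le1$, Jensen's inequality gives $E_0[\Lambda_K\mid J=K]\le\ln r$. Therefore
$$E_0[\Lambda_K\mid J\ne K]\ge-\frac{\kappa T+\ln r}{r-1}.\tag{4}$$
A second use of Jensen's inequality proves (2). For the last statement take $\Delta=2a$, for which $\kappa T/r\to1/2$. $\square$

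The bound also holds if $E\tau\le T$ is required only when the best action is unique. Indeed, $E\min\{\tau,n\}$ is continuous in the reward probabilities for each $n$, so $E_0\tau\le T$ follows.

## 3. Bayesian Stochastic Estimator

The estimator of [5] adds a perturbation to the posterior mean under a uniform prior:
$$u_i=\frac{W_i+1+\gamma\xi_i}{Z_i+2},\qquad \xi_i\text{ uniform on }(-1,1).\tag{5}$$
We call its value at $\xi_i=1$ the *envelope*. The envelope is below a level $\ell$ exactly when the random walk $S_i(n)$ is below a certain straight line of slope $\ell$. We therefore need the following classical inequality; see [22].

**Lemma 1.** *For $g,x>0$ and either choice of sign,*
$$\Pr\{\pm(S_i(n)-nd_i)\ge g+nx\text{ for some }n\ge0\}\le e^{-8gx}.$$

*Proof.* By Hoeffding's lemma, $\exp(\pm8x(S_i(n)-nd_i)-8nx^2)$ is a nonnegative supermartingale starting at 1. On the stated event it reaches $e^{8gx}$. Apply the maximal inequality. $\square$

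For the best action, define the lowest value of the envelope with parameter $g$:
$$V(g)=\inf_{n\ge0}\frac{S_m(n)+1+g}{n+2}.$$

**Lemma 2.** *Let $g>1$. Then $0\le V(g)\le d_*$ almost surely, and for every real $\ell$,*
$$\Pr\{V(g)\le\ell\}\le e^{-8(g-1)(d_*-\ell)^+}.$$

*Proof.* The first statement follows from the law of large numbers. Let $x>0$. If $V(g)<d_*-x$, then for some $n$,
$$S_m(n)-nd_*<2(d_*-x)-1-g-nx\le-(g-1)-nx.$$
Apply Lemma 1. Continuity of the bound in $x$ gives the version with a weak inequality. $\square$

We shall also use
$$ye^{-\lambda y}\le\frac1{e\lambda}\qquad(\lambda>0,\ y\in\mathbb R).\tag{6}$$

Informally, the constant arises as follows. An action of mean $z$ needs about $\gamma/a=T/r$ selections to bring its envelope down to $z+a$. So $T$ iterations suffice to do this for all such actions. A best action of mean $z+y$ is overlooked only if its own envelope also falls to $z+a$. The resulting loss is at most about $ye^{-8\gamma(y-a)}$, which is at most $2a/\sqrt e$ by (6). The proofs must handle arbitrary means, including other good actions that draw the iterations away from the best one.

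## 4. Two Asymptotically Fastest Learning Automata

Both schemes move the whole selection probability to the pursued action at once, so neither has a resolution parameter. Neither has a phase in which all actions must be sampled.

### 4.1. The GBE Scheme

The Greedy Bayesian Envelope (GBE) automaton is given its number of iterations in advance.

**GBE PROCEDURE**

**Input:** $r$ and an integer $T>16r$.

**Output:** the final action $J$.

**Initialize:** $W_i=Z_i=0$ for all $i$, $M=\lceil Tr^{-1/3}\rceil$, $N=T-M$.

**Repeat** for $t=1,\dots,T$:

- Step 1: Select the action with the largest envelope $(W_i+1+\gamma)/(Z_i+2)$. Break ties by the smallest label.
- Step 2: Observe the response and update $W_i,Z_i$ for the selected action.

**Converge:**

- Step 3: Let $\bar\beta$ be the average of the first $N$ responses. Among actions with $Z_i\ge M$, find one with the largest $W_i/Z_i$. If it exists and this ratio is at least $\bar\beta$, take it as $J$.
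- Step 4: Otherwise take $J=\alpha(t)$, with $t$ uniform on $\{1,\dots,N\}$.

**END PROCEDURE**

### 4.2. Proof of Optimality

**Theorem 2.** *For $r\ge2$, $T>16r$ and every S-model environment, GBE satisfies*
$$E\Delta_J\le\frac{e^{T/(2N)-1}}{8(\gamma-1)}+\frac3{2\sqrt N}+\sqrt{\frac{2(1+\ln 2r)}M}.\tag{7}$$
*The reward lost during learning satisfies*
$$E\sum_{t=1}^T\Delta_{\alpha(t)}\le\frac T{8(\gamma-1)}+r(\gamma+1).\tag{8}$$

*Proof.* Write $V=V(\gamma)$ and $\lambda=8(\gamma-1)$. Suppose that all selections of action $i$ up to time $t$ occur with its envelope at least $c\ge0$. Looking at the last one gives
$$W_i(t)\ge cZ_i(t)-(\gamma+1).\tag{9}$$
This also holds if $Z_i(t)=0$. Every selected action has envelope at least $V$. Summing (9) with $c=V$, and using $E(d_*-V)\le1/\lambda$ from Lemma 2, proves (8).

*A level independent of the best action.* Run Steps 1 and 2 with action $m$ deleted, keeping the same $\gamma$ and the same responses for the other actions. Let $C$ be the smallest envelope selected in the first $N$ iterations of this auxiliary run. Then $C$ is independent of $V$.

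An envelope changes only when its own action is selected. Hence the selections other than $m$ in the real run form an initial segment of the auxiliary run. This has two consequences.

First, if $Z_m(T)<M$, the real run contains all of the first $N$ auxiliary selections. Each was preferred to $m$, so
$$Z_m(T)<M\quad\Longrightarrow\quad V\le C.\tag{10}$$

Second, (9) holds with $c=C$ and $t=N$ for all $i\ne m$. Put
$$\bar d=\frac1N\sum_{t\le N}d_{\alpha(t)},\qquad b=\frac{r(\gamma+1)}N,\qquad U=\frac1N\sum_{i\ne m}\big(W_i(N)-d_iZ_i(N)\big).$$
Summing (9) over $i\ne m$ yields
$$d_*-\bar d\le(d_*-C)^++b+U.\tag{11}$$
Both $NU$ and $N(\bar\beta-\bar d)$ are sums of $N$ martingale differences of variance at most $1/4$. Thus $E|U|$ and $E|\bar\beta-\bar d|$ are at most $1/(2\sqrt N)$.

*The final decision.* Let
$$Y_0=\max_i\sup_{n\ge M}|S_i(n)/n-d_i|,\qquad Y=\max\{Y_0,|\bar\beta-\bar d|\}.$$
Lemma 1, with intercept $Mx/2$ and slope $x/2$, gives $\Pr\{Y_0>x\}\le2re^{-2Mx^2}$. Integration gives $EY_0^2\le(1+\ln2r)/(2M)$.

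Let $A$ be the larger of the two empirical values compared in Step 3, or $\bar\beta$ if no action has $M$ selections. Given all responses, the expectation of $d_J$ is at least $A-Y$. Moreover, $A\ge\bar d-Y$ always, and $A\ge d_*-Y$ if $Z_m(T)\ge M$. By (10) and (11),
$$E\Delta_J\le E\big[((d_*-C)^++b)\mathbf 1\{V\le C\}\big]+E|U|+2EY.$$
Condition on $C$. By independence, Lemma 2 and (6), the first term is at most
$$\sup_{x\ge0}(x+b)e^{-\lambda x}\le\frac{e^{\lambda b-1}}\lambda.$$
Finally, $\lambda b\le8r\gamma^2/N=T/(2N)$. This proves (7). $\square$

**Theorem 3.** *As $r\to\infty$ and $T/r\to\infty$,*
$$L^*(r,T)=(1+o(1))\sqrt{\frac r{4eT}}.$$
*As $r\to\infty$ and $\epsilon\to0$,*
$$T^*(r,\epsilon)=(1+o(1))\frac r{4e\epsilon^2}.$$
*Both formulas remain true if the number of iterations must be deterministic, or if the guarantees must hold in all S-model environments.*

*Proof.* We have $N/T\to1$ and $\gamma\to\infty$, so the first term in (7) is $(1+o(1))2a/\sqrt e$. The other two terms are $O(ar^{-1/3}\sqrt{\ln r})$. Together with Theorem 1, this proves the first formula.

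For the second, fix $\delta\in(0,1)$ and apply the first with $T=(1\pm\delta)r/(4e\epsilon^2)$, rounded to an integer. Eventually GBE has loss below $\epsilon$ for the plus sign, while $L^*(r,T)>\epsilon$ for the minus sign. The last statement holds because GBE meets both stronger requirements. $\square$

The parameter for accuracy $\epsilon$ is thus $\gamma\sim1/(8\sqrt e\,\epsilon)$, whatever the number of actions. By (8), GBE loses only $(3/4+o(1))\sqrt{rT}$ reward while learning, which is the minimax order [9].

**Remark 1.** One motivation in [5] is a game of automata with a common response. Theorem 3 applies with $r$ equal to the number of joint actions. Steps 1–3 are determined by the common responses, so every player can simulate them without communication. The players need only share the random index in Step 4. The lower bound holds even with full communication.

### 4.3. The ABSE Scheme

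The Anytime Bayesian Stochastic Estimator (ABSE) automaton keeps the random perturbation in (5) and lets its size grow with time. It can be told to converge after any iteration.

**ABSE PROCEDURE**

**Input:** $r$.

**Output:** after each iteration $t$, the action $J(t)$ to which the automaton converges if stopped.

**Initialize:** $W_i=Z_i=0$ for all $i$, $k=\lceil r^{2/3}\rceil$, $B=r^{2/9}$, $G=r^{1/9}$. Draw a uniformly random set $H$ of $k$ *reference* actions.

**Repeat** for $t=1,2,\dots$:

- Step 1: Set $\gamma_t=\frac14\sqrt{t/r}$. Call action $i$ *open* if $Z_i<Bt/r$, and *closed* otherwise.
- Step 2: If a reference action is open, select one such action and go to Step 4.
- Step 3: Select the open action with the largest value of
$$u_i(t)=\frac{W_i+1+\gamma_t\xi_i(t)}{Z_i+2},$$
where the $\xi_i(t)$ are independent and uniform on $(-1,1)$.
- Step 4: Observe the response and update $W_i,Z_i$ for the selected action.
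- Step 5: Let $J(t)$ maximize $(W_i-G\gamma_t)/Z_i$ over actions with $Z_i\ge1$.

**END PROCEDURE**

Fewer than $r/B$ actions are closed at any iteration, so an open action always exists. The cap in Step 1 keeps a few good actions from taking all the iterations. The reference set supplies a final action when the best one is missed.

### 4.4. Proof of Optimality without Tuning

Fix an integer $T$, so that $\gamma_T=\gamma$, and write $J=J(T)$. In this subsection put
$$\rho=r^{-1/18},\qquad \eta=\max\{\rho,\gamma^{-1/2}\},\qquad \Gamma=G\gamma=\rho^{-2}\gamma,\qquad M=BT/r=\rho^{14}T.$$
Lemmas 3–5 assume that $r$ and $T/r$ exceed a sufficiently large absolute constant, so that $\eta$ is small. We regard $\xi_i(t)$ as drawn for all $i$ and $t$. The cap gives
$$Z_i(T)\le2M\ \text{ for all }i,\qquad kM\le2\rho^2T.\tag{12}$$

Let $X$ be the least nonnegative number such that
$$|S_i(n)-nd_i|\le\Gamma+nX\quad\text{for all }i,n.\tag{13}$$
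Lemma 1 gives $\Pr\{X>x\}\le2re^{-8\Gamma x}$. Hence
$$(EX^2)^{1/2}=O(a\rho^2\ln r)=O(a\rho),\qquad \Pr\{X>a\}\le2re^{-G/2}.\tag{14}$$

**Lemma 3.** *Every reference action has $Z_i(T)\ge M/2$. Every action with $Z_i(T)\ge1$ satisfies*
$$\Delta_J\le\Delta_i+\frac{2\Gamma}{Z_i(T)}+2X.\tag{15}$$

*Proof.* A reference action with $Z_i(T)<M/2$ is open at all iterations in $[T/2,T]$. All of these would then go to reference actions, contrary to (12). Next, by (13) and Step 5,
$$d_J+X\ge\frac{W_J(T)-\Gamma}{Z_J(T)}\ge\frac{W_i(T)-\Gamma}{Z_i(T)}\ge d_i-X-\frac{2\Gamma}{Z_i(T)}.\qquad\square$$

The next bound controls the loss on rare events, however large $T$ is compared with $r$.

**Lemma 4.** $(E\Delta_J^2)^{1/2}=O(a\rho^{-2})$.

*Proof.* If $Z_m(T)\ge T/(4r)$, then (15) gives $\Delta_J\le8a\rho^{-2}+2X$.

Otherwise $m$ is open throughout $[T/4,T]$. By Hoeffding's inequality, outside an event of probability at most $e^{-T/128}$, at least $T/8$ iterations in this interval have $\xi_m(t)\ge1/2$. By (12), at least $T/16$ of them use Step 3. In each of these, the selected value is at least $u_m(t)\ge V(\gamma/4)$.

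Some action $i$ is selected in at least $T/(16r)$ of these iterations. Just before the last such selection, its count $n$ satisfies $n+1\ge T/(16r)$. By (13),
$$V(\gamma/4)\le\frac{S_i(n)+1+\gamma}{n+2}\le d_i+X+O(a\rho^{-2}).$$
Now (15) gives $\Delta_J\le d_*-V(\gamma/4)+3X+O(a\rho^{-2})$.

Lemma 2 gives $E(d_*-V(\gamma/4))^2=O(a^2)$. The exceptional event contributes at most $e^{-T/128}=O(a^2)$ to the second moment. The result follows from (14). $\square$

Define
$$z=\max_{i\in H}d_i,\qquad \ell=z+(1+\eta)a,\qquad V=V((1-2\eta)\gamma).$$
The main lemma says that a best action whose envelope stays above $\ell$ is very unlikely to be selected only a few times.

**Lemma 5.** *The event $\mathcal E=\{V\ge\ell,\ Z_m(T)<M/2\}$ has probability $O(\rho^9)$.*

*Proof.* Call an action *ordinary* if it is outside $H$ and has $d_i\le z$. If more than $k$ actions have $d_i>z$, then $H$ misses a fixed set of $k$ best actions. This has probability at most $e^{-k^2/r}\le e^{-r^{1/3}}$.

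Condition on any $H$ for which at most $k$ actions have $d_i>z$. By (12), actions that are not ordinary take $O(\rho^2T)$ iterations. We may assume $\ell\le d_*\le1$, since otherwise $\mathcal E$ has probability zero.

Put
$$y_i(t)=W_i(t-1)+1+\gamma_t-\ell\,(Z_i(t-1)+2).$$
Given the past, the events $\{u_i(t)\ge\ell\}$ are independent and have probabilities $\min\{1,y_i(t)^+/(2\gamma_t)\}$.

*Counting wasted iterations.* Call an iteration *wasted* if it uses Step 3 and the selected value is below $\ell$. Call iteration $t$ *guarded* if at least one of the following holds:

(a) $m$ is open and $y_m(t)\ge\eta\gamma$;

(b) the sum of $y_i(t)^+$ over open ordinary actions is at least $2\gamma\ln r$.

Both conditions are determined by the past. Consider an iteration $t\le T$ that uses Step 3. Under (b), it is wasted with probability at most $1/r$, because $(1-x)^+\le e^{-x}$.

Under (a), let $\pi$ be the probability that all open actions other than $m$ have values below $\ell$. The iteration is wasted with probability at most $\pi$, and $m$ is selected with probability at least $\pi\eta/2$.

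Thus the number $Q$ of iterations up to $T$ that are both guarded and wasted satisfies
$$EQ\le\frac Tr+\frac2\eta EZ_m(T)\le5\rho^{13}T,\qquad \Pr\{Q>\rho^4T\}\le5\rho^9.\tag{16}$$

*A potential function.* Let $w=\rho^2\gamma$. Define $f$ by $f=0$ on $(-\infty,-1-w]$, with $f'$ rising linearly from 0 to 1 on $[-1-w,-1]$, and $f'=1$ on $[-1,\infty)$. Then $0\le f(y)\le y^++1+w$. Also, $f$ is 1-Lipschitz and $f'$ is $(1/w)$-Lipschitz. Set
$$F(t)=\sum_{i\text{ ordinary}}f(y_i(t)).$$

Suppose an ordinary action $i$ is selected at iteration $t$. Its response changes the potential by
$$f(y_i(t)+\beta(t)-\ell)-f(y_i(t)),$$
which has absolute value at most 1. Since $d_i<\ell$, the mean of this change, given the past and the perturbations at time $t$, is at most $1/(2w)$. If the iteration is not wasted, then $y_i(t)\ge0$. In that case the change equals $\beta(t)-\ell$ and has mean at most $-(1+\eta)a$.

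Subtracting these conditional means gives a martingale. Let $\Psi$ be its largest absolute value up to time $T$. Kolmogorov's inequality gives
$$\Pr\{\Psi>\rho^2aT\}\le\frac T{(\rho^2aT)^2}=16\rho^{14}.\tag{17}$$
Apart from responses, $F$ changes only through the growth of $\gamma_t$. Between times $s$ and $T$, this adds at most $r(\gamma-\gamma_s)$.

*A contradiction.* Suppose that $\mathcal E$ occurs together with
$$X\le a,\qquad Q\le\rho^4T,\qquad \Psi\le\rho^2aT.\tag{18}$$
For $(1-\eta)T\le t\le T$, action $m$ is open and $y_m(t)\ge\gamma_t-(1-2\eta)\gamma\ge\eta\gamma$. All these iterations are therefore guarded. Let $s\le T$ be the last unguarded iteration, or $s=1$ if there is none. Then $v=s/T\le1-\eta$.

Since $X\le a$, (13) gives $y_i(t)\le1+\gamma+\Gamma$ for all ordinary actions and $t\le T$. If $s$ is unguarded, then (b) fails at $s$, so
$$F(s)\le r(1+w)+2\gamma\ln r+\frac rB(1+\gamma+\Gamma)=O(\eta^2aT).$$
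If no iteration is unguarded, the same bound follows from $F(1)\le r(3+w)$.

At most $Q+1$ of the iterations $s,\dots,T-1$ are wasted. Their total contribution to the conditional means is at most $(Q+1)/(2w)=O(\rho^2aT)$. All but $O(\rho^2T)$ of the iterations $s,\dots,T-1$ select an ordinary action and are not wasted. Since $r(\gamma-\gamma_s)=aT(1-\sqrt v)$, we obtain
$$0\le\frac{F(T)}{aT}\le(1-\sqrt v)-(1+\eta)(1-v)+O(\eta^2).$$
Equivalently,
$$\eta(1-v)+\sqrt v(1-\sqrt v)\le O(\eta^2).$$
If $v\le1/4$, the first term is at least $3\eta/4$. If $1/4<v\le1-\eta$, the second is at least $\eta/4$. For small $\eta$, both cases are impossible.

Hence $\mathcal E$ requires one of the inequalities in (18) to fail. The lemma follows from (14), (16) and (17). $\square$

**Theorem 4.** *There is an absolute constant $c$ such that, for all $r\ge c$, all integers $T\ge cr$ and every S-model environment, ABSE satisfies*
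$$E\Delta_{J(T)}\le\Big(1+c\,r^{-1/18}+c\,(r/T)^{1/4}\Big)\sqrt{\frac r{4eT}}.$$

*Proof.* Outside $\mathcal E$, either $Z_m(T)\ge M/2$ or $V<\ell$. Apply (15) to $m$ in the first case, and to the best reference action in the second. Since $\Gamma/M=\rho^2a$,
$$\Delta_J\le(d_*-z)\mathbf 1\{V<\ell\}+4\rho^2a+2X+\Delta_J\mathbf 1_{\mathcal E}.$$
By (14), Lemmas 4 and 5, and the Cauchy–Schwarz inequality, the last three terms have expectation $O(\eta a)$.

Put $\lambda=8((1-2\eta)\gamma-1)=(1+O(\eta))/(2a)$. The variable $V$ is independent of $H$. By Lemma 2 and (6), the expectation of the first term, given $H$, is at most
$$(d_*-z)e^{-\lambda(d_*-z)}e^{\lambda(1+\eta)a}\le\frac{e^{\lambda(1+\eta)a-1}}\lambda=(1+O(\eta))\frac{2a}{\sqrt e}.$$
The theorem follows from (1) and the definition of $\eta$. $\square$

## 5. Comparison with Other Schemes

We now show that any scheme matching this speed must behave like a $1/Z$ rule in the environment $D_0$.

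Consider a sequence of automata with $r\to\infty$, $T/r\to\infty$ and convergence time at most $T$. Call it *asymptotically optimal* if its worst-case P-model loss is at most $(1+o(1))\sqrt{r/(4eT)}$. Define
$$\sigma_i=\min\Big\{n\ge1:\ \frac{S_i(n)+\gamma}{n}\le\frac12+a\Big\}.$$
This quantity depends only on the responses to action $i$, and not on the automaton.

**Theorem 5.** *Run an asymptotically optimal sequence in $D_0$. Let $K$ be an independent uniformly random action, and let $W_K,Z_K$ be its totals at convergence. Then:*

(i) *$\frac rT\,E_0|Z_K-\sigma_K|\to0$.*

(ii) *$rZ_K/T$ converges in distribution to the inverse Gaussian law with density*
$$\frac1{\sqrt{8\pi x^3}}\exp\Big(-\frac{(x-1)^2}{8x}\Big),\qquad x>0.$$

(iii) *$\frac1a\big(\frac{W_K+\gamma}{Z_K}-\frac12\big)\to1$ in probability.*

*Proof.* Take $\Delta=2a$ in the proof of Theorem 1. Optimality and (4) give
$$E_0[e^{\Lambda_K+1/2}\mid J\ne K]\le1+o(1),\qquad E_0[\Lambda_K+\tfrac12\mid J\ne K]\ge-o(1).$$
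The function $\phi(x)=e^x-1-x$ is nonnegative, and it is bounded away from zero outside each neighborhood of 0. The conditional mean of $\phi(\Lambda_K+1/2)$ tends to zero. Since $\Pr_0\{J=K\}\to0$, it follows that $\Lambda_K\to-1/2$ in probability.

In (3), $\theta\sim1/(2\gamma)$ and $\kappa/\theta\sim a$. Also, $aZ_K/\gamma=rZ_K/T$ has mean at most 1. Therefore
$$\frac{W_K-(\frac12+a)Z_K}{\gamma}\to-1\quad\text{in probability}.\tag{19}$$

For $0<b\le1$, let $\sigma(b)$ be the first $n$ with $S_K(n)-(\frac12+a)n\le-b\gamma$. Thus $\sigma(1)=\sigma_K$. This walk has drift $-a$ and overshoot at most 1, so Wald's identity gives
$$b\le\frac rT E_0\sigma(b)\le b+\frac1\gamma.\tag{20}$$
For integers $n=xT/r$ with $x\ge1$, Hoeffding's inequality gives $\Pr_0\{\sigma_K>n\}\le e^{-(x-1)^2/(8x)}$. Hence the variables $r\sigma_K/T$ are uniformly integrable.

Fix $b<1$. By (19), $\Pr_0\{Z_K<\sigma(b)\}\to0$. Moreover,
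$$(\sigma_K-Z_K)^+\le\sigma_K-\sigma(b)+\sigma_K\mathbf 1\{Z_K<\sigma(b)\}.$$
Taking expectations, using (20), and then letting $b\uparrow1$ shows that $E_0(\sigma_K-Z_K)^+=o(T/r)$. Since $E_0Z_K\le T/r\le E_0\sigma_K$, we also have $E_0(Z_K-\sigma_K)^+\le E_0(\sigma_K-Z_K)^+$. This proves (i).

By Donsker's theorem, $r\sigma_K/T$ converges in distribution to the first time $x$ at which a standard Brownian motion meets the line $(x-1)/2$. This time has the stated density, so (i) gives (ii). Finally, (iii) follows from (19) and (ii). $\square$

**Corollary 1.** *Let $r\to\infty$ and $T/r\to\infty$.*

(a) *Fix $q>0$. Automata that always select every action at least $qT/r$ times are not asymptotically optimal.*

(b) *Fix a continuous function $h$ on $(0,\infty)$. Consider automata that select every action once and then, until iteration $T$, select an action maximizing*
$$\frac{W_i}{Z_i}+a\,h\Big(\frac{rZ_i}T\Big).$$
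*If some final decision makes them asymptotically optimal, then $h(x)=1/x+\text{constant}$. That is, the bonus is $\gamma/Z_i$, up to a term common to all actions.*

*Proof.* Part (a) holds because the law in Theorem 5(ii) gives positive mass to $(0,q)$.

For (b), work in $D_0$, and let $\ell$ be the smallest index selected after the first $r$ iterations. When $\ell$ is selected, all indices are at most $\ell$. From then on at most one index exceeds $\ell$, since such an action is selected until its index is again at most $\ell$. So all final indices except possibly one are at most $\ell$. On the other hand, every action selected at least twice had index at least $\ell$ before its last selection.

When $x_i=rZ_i/T$ lies in a fixed compact subset of $(0,\infty)$, one selection changes the index by $o(a)$. By Theorem 5(ii), the final index of $K$ is therefore $\ell+o(a)$ in probability. Combining this with Theorem 5(iii) gives
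$$h(x_K)-\frac1{x_K}-\Big(\frac{\ell-1/2}a-1\Big)\to0\quad\text{in probability}.$$

The same holds for a second independent uniform action $K'$, with the same $\ell$. The $\sigma_i$ are independent, so by Theorem 5(i) and (ii), $(x_K,x_{K'})$ converges to a pair of independent inverse Gaussian variables. The continuous function $h(x)-1/x$ almost surely takes the same value at both. Their law has full support on $(0,\infty)$, so the function is constant. $\square$

Part (b) excludes the bonus $c/\sqrt{Z_i}$ for every fixed $c$. It also excludes the MOSS bonus $\sqrt{(\ln(T/(rZ_i)))^+/Z_i}$ of [9], although MOSS has the optimal order.

## 6. Conclusions

As $r\to\infty$ and $\epsilon\to0$, the fastest uniformly $\epsilon$-optimal automaton needs $(1+o(1))\,r/(4e\epsilon^2)$ iterations in the worst case. Schemes built on the Bayesian stochastic estimator of [5] attain this speed, and one of them needs no knowledge of the horizon or the accuracy. The converse supports two design choices of that paper. Among the greedy index rules of Corollary 1, only the $1/Z$ bonus can be optimal, and no optimal automaton can spend a fixed fraction of its time on uniform initialization.

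These results concern the worst case with many actions, and the error terms have not been optimized. They do not rank schemes on the usual ten-action benchmarks. They also do not assert optimality of the discretized probability update of GBSE, which neither of our schemes uses.
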